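# On Convex Clustering: Hölderian Global Error Bound and the Exact Rate of Dual Gradient Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex clustering is commonly solved by dual gradient ascent, which is much faster in practice than its $O(1/t)$ guarantee. Existing explanations rest on error bounds whose constants depend on the sample in an uncontrolled way. This paper determines the rate on large samples. We consider uniform weights and independent data from any bounded, continuous, positive density on $\mathbb R^d$, $d\ge2$, with finite variance. For almost every regularization parameter, the large-sample objective gap after $t$ iterations is exactly $t^{-\gamma+o(1)}$. If the solution has no cluster, then $\gamma=d+1$. Otherwise $\gamma\in(1,3)$ is determined by an explicit eigenvalue problem on the cluster boundaries, and every value in this interval occurs. The algorithm thus beats its worst-case rate but has no linear rate that is uniform in the sample size. The upper bound comes from a global error bound with an optimal Hölder exponent, which also gives the rate $t^{-2\gamma+o(1)}$ for a restarted accelerated method.

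## 1 Introduction

Given $y_1,\dots,y_n\in\mathbb R^d$, the $\ell_2$-convex clustering model (Hocking et al., 2011) is
$$\min_{\beta_1,\dots,\beta_n}\ \frac1{2n}\sum_{i=1}^n|y_i-\beta_i|^2+\frac{\lambda}{n^2}\sum_{i<j}|\beta_i-\beta_j|.\tag{1.1}$$
Points with equal centroids $\beta_i$ form a cluster. This is the main nonpolyhedral instance of the filtering-clustering models of Ho et al. (2022). Its standard first-order solver is the projected gradient method on the dual, also called the alternating minimization algorithm (AMA; Chi and Lange, 2015).

Ho et al. asked why such algorithms perform so well. They derived a linear rate from a global error bound (GEB) and raised the problem of estimating its constant. For (1.1), their hypothesis requires that no two centroids coincide, and the constant comes from compactness. This leaves open how fast the algorithm is on a large sample that has clusters.

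We show that the rate is a power law governed by a boundary layer. A point at distance $e$ outside a cluster has its centroid at distance about $e^{1/a}$ from the centroid of that cluster, for an exponent $a\in(0,1)$. Informally, a pair of centroids at distance $g$ needs $1/g$ iterations to be resolved. The unresolved pairs at time $t$ lie in a layer of mass $t^{-a}$, and each contributes $1/t$ to the objective. The gap is therefore $t^{-(1+2a)}$.

**Contributions.**

1. We identify the exponent $a$ for a general density and prove the boundary-layer law. The nondegeneracy that we need holds automatically for almost every $\lambda$.
2. We prove a Hölderian GEB for the population model, with clusters allowed, and show that its exponent is optimal.
3. We prove matching upper and lower bounds on the rate of dual gradient ascent. The lower bound concerns the actual trajectory from the zero initialization. Both bounds transfer to samples of size $n$ for polynomially many iterations.

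**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for $L^2$ norms, and $[z]=z/|z|$ with $[0]=0$. The unit sphere is $\mathbb S$, and $\mathcal P$ is the projection onto the unit ball. Integrals are taken with respect to the data distribution $\mu$ unless stated otherwise. Constants in $\lesssim$ may depend on $\mu$, $\lambda$, the step size and fixed exponents. For a bounded quantity $s\ge0$, the notation $X\lessapprox s^p$ means that $X\le C_\varepsilon s^{p-\varepsilon}$ for every small $\varepsilon>0$.

## 2 Related Work

For a fixed problem, error bounds and linear convergence are known under strict complementarity (Zhou and So, 2017; Drusvyatskiy and Lewis, 2018). Jiang and Vavasis (2020) studied strict complementarity for (1.1), and Sun et al. (2021) analyzed a semismooth Newton method. These results do not control the rate as $n$ grows. Recent explicit bounds on Hoffman constants concern polyhedral regularizers (Chaudhry et al., 2026). The passage between Hölderian error bounds, gradient inequalities and rates is standard (Bolte et al., 2017), as is the use of restarts (Roulet and d'Aspremont, 2020). Average-case rates are known for unconstrained quadratics, where they depend on a limiting spectrum (Pedregosa and Scieur, 2020; Cunha et al., 2022).

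On the structural side, Chiquet et al. (2017) characterized the clusters of (1.1) and proved that they only merge as $\lambda$ grows; see also Jiang et al. (2020). Nguyen and Mamitsuka (2021) showed that clusters are separated by balls. The population model was studied by Radchenko and Mukherjee (2017) in one dimension and by Dunlap and Mourrat (2024) in general. Lemmas 4.1 and A.2 are versions of these facts. Our comparison arguments follow the pattern of the sliding method (Berestycki and Nirenberg, 1991). To our knowledge, the boundary-layer exponent and its algorithmic consequences are new.

## 3 Preliminaries

### 3.1 Population model

For $\beta:\mathbb R^d\to\mathbb R^d$, let $D\beta(x,x')=\beta(x)-\beta(x')$. Convex clustering of a probability measure $\mu$ minimizes
$$\Phi(\beta)=\frac12\int|x-\beta(x)|^2+\frac\lambda2\iint|D\beta|.$$
The empirical measure $\mu_n$ gives (1.1). Let $\beta^\star$ be the unique minimizer and $g=|D\beta^\star|$. A *cluster* is a level set $\{\beta^\star=b\}$ of positive measure.

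**Assumption 3.1.** We have $d\ge2$, and $\mu$ has a finite second moment and a bounded, continuous, strictly positive density $f$.

### 3.2 Dual model

A dual variable $\alpha(x,x')\in\mathbb R^d$ is *feasible* if it is antisymmetric and $|\alpha|\le1$. Written as a minimization, the dual problem is
$$\min_{\alpha\text{ feasible}}F(\alpha):=\tfrac12\|\beta_\alpha\|^2,\qquad\beta_\alpha(x):=x-\lambda\int\alpha(x,x')\,d\mu(x').$$
Its optimal set $\Omega^\star$ is nonempty by weak compactness. Every $\alpha^\star\in\Omega^\star$ satisfies $\beta_{\alpha^\star}=\beta^\star$ and $\alpha^\star\in\partial|\cdot|(D\beta^\star)$ almost everywhere. Expanding the square gives
$$\Delta(\alpha):=F(\alpha)-F(\alpha^\star)=\frac12\|\beta_\alpha-\beta^\star\|^2+\frac\lambda2\iint g\,(1-\langle\alpha,\alpha^\star\rangle)\ge\frac12\|\beta_\alpha-\beta^\star\|^2+\frac\lambda4\iint g\,|\alpha-\alpha^\star|^2.\tag{3.1}$$
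We fix a step size $\eta\in(0,1/\lambda]$ and define the residual $R(\alpha)=\mathcal P(\alpha+\eta D\beta_\alpha)-\alpha$.

## 4 Global Error Bound Condition

We first describe the clusters and define the exponent, and then state the GEB. All proofs are in the appendix.

### 4.1 Problem structure

**Lemma 4.1.** *Under Assumption 3.1, $\beta^\star$ is 1-Lipschitz and there are finitely many clusters. A cluster $C$ of mass $m$ is a closed ball of radius $r=\lambda m$, whose center $c$ is the mean of $\mu$ on $C$.*

For such a cluster we use the coordinates $x=c+(r+e)\omega$ with $\omega\in\mathbb S$, so $e=e(x)$ is the signed distance to $\partial C$. Let $d\sigma(\omega)=f(c+r\omega)r^{d-1}d\omega$. For $-2<a<1$, define
$$k_a(\omega,\omega')=\big(1-\langle\omega,\omega'\rangle^2\big)\int_0^\infty\frac{u^{1+a}\,du}{|\omega-u\omega'|^3},\qquad K_a\varphi(\omega)=\lambda\int_{\mathbb S}k_a(\omega,\omega')\varphi(\omega')\,d\sigma(\omega').$$
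Let $\Lambda_C(a)$ be the largest eigenvalue of $K_a$ on $L^2(\sigma)$.

**Definition 4.2.** The parameter $\lambda$ is *regular* if every cluster $C$ has two properties:

1. It contains an increasing sequence of clusters for smaller parameters, whose masses tend to $m$.
2. There is a continuous $v>0$ on $\mathbb S$ with $v=m+K_0v$.

**Lemma 4.3.** *Under Assumption 3.1, almost every $\lambda>0$ is regular. For regular $\lambda$, each cluster has a unique $a_C\in(0,1)$ with $\Lambda_C(a_C)=1$.*

The exponent of the problem is
$$\gamma:=\begin{cases}1+2\min_Ca_C&\text{if there is a cluster,}\\ d+1&\text{otherwise.}\end{cases}$$

### 4.2 Boundary layer and GEB condition

**Theorem 4.4.** *Under Assumption 3.1, let $\lambda$ be regular and let $C$ be a cluster with centroid $b$. Then, uniformly as $e(x)\downarrow0$,*
$$|\beta^\star(x)-b|=e(x)^{1/a_C+o(1)}.$$

**Theorem 4.5.** *Under Assumption 3.1, let $\lambda$ be regular. For every $0<p<\frac{\gamma-1}{\gamma+1}$ there is $\tau<\infty$ such that*
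$$\operatorname{dist}(\alpha,\Omega^\star)\le\tau\|R(\alpha)\|^p\quad\text{for all feasible }\alpha.$$
*No such $\tau$ exists when $p>\frac{\gamma-1}{\gamma+1}$.*

### 4.3 Specific instances

Clusters exist for all large $\lambda$. Indeed, a ball $S$ lies in a cluster once $\lambda>\operatorname{diam}(S)/\mu(S)$, by Lemma A.2 with $\alpha'=(x-x')/\operatorname{diam}(S)$.

Suppose that $\mu$ is rotation invariant on $\mathbb R^3$, for example Gaussian, and let $Q(r)=\mu(|x|\le r)$. A cluster is then centered at the origin, with $r=\lambda Q(r)$. The leading eigenfunction is constant, and the spherical average of $k_a$ is $2/((2+a)(1-a))$. Therefore
$$\gamma=\sqrt{9-8\kappa},\qquad\kappa=\frac{rQ'(r)}{Q(r)}.$$
The exponent is close to $3$ when the cluster boundary lies far in a Gaussian tail.

Every $\kappa\in(0,1)$ occurs. Take $Q$ concave on $[1,\infty)$ and proportional to $r^\kappa$ on $[1,3^{1/(1-\kappa)}]$. The cluster radius lies in this interval whenever $2<\lambda Q(1)<3$. Hence every $\gamma\in(1,3)$ occurs.

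## 5 Algorithmic Framework

### 5.1 Dual gradient ascent

For $\mu=\mu_n$, the following is AMA, or equivalently the simplified generalized dual gradient ascent of Ho et al. (2022).

> **Algorithm 1.** Set $\alpha_0=0$. For $t=0,1,\dots$, compute $\beta_t=\beta_{\alpha_t}$ and $\alpha_{t+1}=\mathcal P(\alpha_t+\eta D\beta_t)$.

Write $\Delta_t=\Delta(\alpha_t)$. Let $\Delta_t^{(n)}$ be the corresponding gap for $n$ independent points drawn from $\mu$.

### 5.2 Complexity of dual gradient ascent

**Theorem 5.1.** *Under Assumption 3.1, for every regular $\lambda$ and every $\eta\in(0,1/\lambda]$,*
$$\lim_{t\to\infty}\frac{\log\Delta_t}{\log t}=-\gamma.$$
*The upper bound $\Delta_t\le t^{-\gamma+o(1)}$ holds uniformly over all feasible initializations.*

**Corollary 5.2.** *In the same setting, let $0<q<1/(2\gamma+2)$. With probability tending to one as $n\to\infty$,*
$$\tfrac12\Delta_t\le\Delta_t^{(n)}\le2\Delta_t\quad\text{for all }t\le n^q.$$

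In particular, a linear rate $\Delta_t^{(n)}\lesssim e^{-t/\tau_n}$ can hold only with $\tau_n\gtrsim n^q/\log n$. By (3.1), the upper bounds also control the mean squared error of the centroids.

**Theorem 5.3.** *In the same setting, apply FISTA to the population dual in stages $j=1,2,\dots$. Stage $j$ takes $2^j$ steps from the output of the previous stage. At the end of each stage the gap is at most $t^{-2\gamma+o(1)}$, where $t$ is the total number of steps.*

This schedule does not require knowledge of $\gamma$.

## 6 Conclusion

On large samples, dual gradient ascent for convex clustering follows a power law whose exponent can be computed from the data density on the cluster boundaries. We have not treated nonuniform weights, the null set of irregular parameters, or iteration counts beyond the range of Corollary 5.2. We also have no lower bound matching Theorem 5.3.

## A Postponed Proofs in Section 4

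### A.1 Technical lemmas

For feasible $\alpha$, write $\beta=\beta_\alpha$, $\Delta=\Delta(\alpha)$ and $\zeta=\alpha-\alpha^\star$. We call $\alpha$ *$\delta$-stationary* if $\alpha\in\partial|\cdot|(D\beta+E)$ almost everywhere for some antisymmetric $E$ with $\|E\|\le\delta$. In that case $\langle\zeta,D\beta+E\rangle\ge0$ pointwise, and convexity of $F$ gives
$$\Delta\le-\frac\lambda2\iint\langle\zeta,D\beta\rangle\le\frac\lambda2\|\zeta\|\delta\le\lambda\delta.\tag{A.1}$$
We often use the inequality $|[z]-[z']|\le2|z-z'|/|z|$.

**Lemma A.1.** *If $\xi\in\partial|\cdot|(z)$, $\xi'\in\partial|\cdot|(z')$, $\theta\in\mathbb S$ and $\rho>0$, then*
$$\langle\theta,\xi-\xi'\rangle\ge-2\min\{1,|z-z'-\rho\theta|^2/\rho^2\}.$$

*Proof.* The bound $-2$ is trivial, so assume $z\ne z'$. We have $\langle z,\xi-\xi'\rangle\ge\frac12|z||\xi-\xi'|^2$, and symmetrically for $z'$. Adding gives $\langle[z-z'],\xi-\xi'\rangle\ge\frac12|\xi-\xi'|^2$. Hence $\langle\theta,\xi-\xi'\rangle\ge-\frac12|\theta-[z-z']|^2$, which implies the claim. ∎

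A set $S$ of positive measure is *$\lambda'$-cohesive* if $x-\lambda'\int_S\alpha'(x,\cdot)$ is almost everywhere constant on $S$ for some feasible $\alpha'$. By optimality, every cluster for the parameter $\lambda'$ is $\lambda'$-cohesive.

**Lemma A.2.** *If $S$ is $\lambda'$-cohesive, $\lambda'<\lambda$, and $\alpha$ is $\delta$-stationary, then*
$$(\lambda-\lambda')\mu(S)\iint_{S\times S}|D\beta|\le6\lambda\delta.$$
*In particular, $\beta^\star$ is almost everywhere constant on $S$.*

*Proof.* Let $Y(x)=\int_{S^c}\alpha(x,\cdot)$. Monotonicity of $\partial|\cdot|$ gives
$$\langle D\beta(x,x'),\alpha(x,z)-\alpha(x',z)\rangle\ge-2|E(x,z)|-2|E(x',z)|,$$
so $\iint_{S\times S}\langle D\beta,DY\rangle\ge-4\delta$. Up to a constant, $\lambda'\int_S\alpha'=\beta+\lambda\int_S\alpha+\lambda Y$ on $S$. Apply $D$, pair with $D\beta$, and use antisymmetry to obtain
$$\lambda'\mu(S)\iint_{S\times S}\langle D\beta,\alpha'\rangle\ge\lambda\mu(S)\iint_{S\times S}\langle D\beta,\alpha\rangle-4\lambda\delta.$$
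Finally, $\langle D\beta,\alpha'\rangle\le|D\beta|$ and $\langle D\beta,\alpha\rangle\ge|D\beta|-2|E|$. ∎

We next record the properties of the kernel. Set
$$G(u)=G(u;\omega,\omega')=\langle\omega,[\omega-u\omega']+\omega'\rangle.$$
For $\omega\ne\omega'$, differentiation gives $-G'(u)=u(1-\langle\omega,\omega'\rangle^2)|\omega-u\omega'|^{-3}$. Thus $G$ is nonincreasing, $G(\infty)=0$, and $k_a=\int_0^\infty u^a|G'(u)|\,du$. The substitution $u\mapsto1/u$ shows that $k_a=k_{-1-a}$. We have
$$k_{-1}=k_0=G(0)=1+\langle\omega,\omega'\rangle,\qquad G(u)\le2\min\{1,1/u\},\qquad G(0)-G(u)\le2\min\{1,u^2\}.\tag{A.2}$$
Moreover, $G$ is uniformly continuous in $(u,\omega,\omega')$ when $|\omega-\omega'|$ is bounded below.

### A.2 Proof of Lemma 4.1

Let $\nu$ be the image of $\mu$ under $\beta^\star$, and let $U(z)=\lambda\int|z-z'|\,d\nu(z')$. Optimality gives $\beta^\star=(I+\partial U)^{-1}$ almost everywhere, and we use this 1-Lipschitz version. Put
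$$X(z)=z+\lambda\int[z-z']\,d\nu(z').\tag{A.3}$$
If $z$ is not an atom of $\nu$, its only preimage is $X(z)$. An atom $b$ of mass $m$ has preimage $b+\partial U(b)$, the closed ball of radius $\lambda m$ around $c=X(b)$. Averaging $x=b+\lambda\int\alpha^\star(x,\cdot)$ over this ball shows that $c$ is its mean. Since $m\lesssim(\lambda m)^d$ and $d\ge2$, the masses of the clusters are bounded below. ∎

### A.3 Proof of Lemma 4.3

For $y\in\mathbb Q^d$, let $m_y(\lambda)$ be the mass of the cluster containing $y$, or zero if there is none. These functions are nondecreasing by Lemma A.2. So all of them are differentiable at almost every $\lambda$. Fix such a $\lambda$, a cluster $C$, and a rational $y\in C$.

As $\lambda'\uparrow\lambda$, the clusters $S=B(c',r')$ containing $y$ give property 1. Since $S\subseteq C$, we have $|c-c'|\le r-r'=O(\lambda-\lambda')$. Along a subsequence, the difference quotients of $m,r,c$ converge to limits $\dot m,\dot r,\dot c$. The function $v(\omega)=\dot r+\langle\dot c,\omega\rangle$ is nonnegative, and it is the limiting thickness of $C\setminus S$ divided by $\lambda-\lambda'$. Computing the mass and first moment of $C\setminus S$ gives
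$$\dot m=\int v\,d\sigma,\qquad m\dot c=r\int\omega v\,d\sigma.$$
Since $\dot r=m+\lambda\dot m$ and $r=\lambda m$, we obtain $v=m+K_0v$. This is property 2.

Now let $\lambda$ be regular, and write
$$k_a=(1-\langle\omega,\omega'\rangle^2)\int_1^\infty\frac{u^{1+a}+u^{-a}}{|\omega-u\omega'|^3}\,du.$$
The numerator differs from that of $k_0$ by $O((u-1)^2)$ near $u=1$. So $k_a$ extends continuously to the diagonal, with value $2$. It is positive except at antipodal pairs. Hence $K_a$ has a positive continuous leading eigenfunction.

The formula shows that $\Lambda_C$ is continuous and strictly increasing on $[0,1)$, and that it tends to infinity as $a\uparrow1$. Pairing $v=m+K_0v$ with the leading eigenfunction of $K_0$ gives $\Lambda_C(0)<1$. ∎

From now on $\lambda$ is regular. For a cluster $C$ with centroid $b$, write $\beta^\star-b=\rho^\star\theta^\star$ with $\rho^\star=|\beta^\star-b|$. Let $N$ be a slightly larger concentric closed ball that meets no other cluster. On shells $\{|e|\le w\}$ with $w\to0$, we have $d\mu=(1+o(1))\,de\,d\sigma(\omega)$. Primes on these coordinates denote evaluation at $x'$.

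### A.4 The lower bound in Theorem 4.4

Define $H(s)=\int_{C^c}\min\{1,s/\rho^\star\}$, which tends to zero with $s$.

**Lemma A.3.** *For $x\in N\setminus C$, we have $e(x)\le|x-c-r\theta^\star(x)|\lessapprox\rho^\star(x)^{a_C}$. Moreover, $H(s)\lessapprox s^{a_C}$.*

*Proof.* We omit the stars. By (A.3),
$$x-c=(r+\rho)\theta+\lambda\int_{C^c}\big([\rho\theta-\rho'\theta']+\theta'\big),\qquad\text{so}\quad|x-c-r\theta|\le\rho+2\lambda H(\rho).\tag{A.4}$$
Since $\rho\le e$, it follows that $\theta-\omega\to0$ uniformly as $e\downarrow0$.

Fix $0<a<a_C$, and let $K_a\varphi=\Lambda\varphi$ with $\varphi>0$ and $\Lambda<1$. For small $\kappa>0$, let $A\ge0$ be the least number such that
$$e\le B(\rho,\omega):=A\varphi(\omega)\rho^a+\kappa v(\omega)\quad\text{on }N\setminus C.$$
Suppose that $A\to\infty$ along a sequence $\kappa\to0$. By compactness, equality holds at some $x$. Put $w=e(x)$ and $\rho=\rho(x)$. Then $\rho^a\lesssim w/A$, so $\rho=o(w)$, and $w\to0$ by (A.4).

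The points of $N\setminus C$ with $\rho'\le u\rho$ have $e'\le B(u\rho,\omega')\lesssim(1+u^a)w$. Hence $H(\rho)\lesssim w$, and (A.4) yields
$$w=\lambda\int_{C^c}G(\rho'/\rho;\theta,\theta')+o(w).$$
Fix a large $M$. By (A.2), the points with $e'>Mw$ contribute $O(M^{1-1/a}w)+O(\rho)$. Among the others, those with $|\omega'-\omega|<M^{-2}$ have mass $O(w/M)$. For the remaining points, replacing $\theta,\theta'$ by $\omega,\omega'$ costs $o(w)$. Their contribution is then at most
$$\lambda\int_{\mathbb S}\int_0^\infty|G'(u)|B(u\rho,\omega')\,du\,d\sigma(\omega')+o(w)=\Lambda A\varphi(\omega)\rho^a+\kappa(v(\omega)-m)+o(w).$$
This is at most $(1-c_0+o(1))w$ with $c_0>0$ independent of $M$, a contradiction for large $M$.

So $A$ stays bounded, and letting $\kappa\to0$ gives $e\lesssim\rho^a$. It follows that $\mu(0<\rho\le s)\lesssim s^a$ and $H(s)\lesssim s^a$. The remaining claim follows from (A.4). ∎

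### A.5 Estimates for the dual variable

**Lemma A.4.** *The pairs of unclustered points with $g\le s$ have measure $\lessapprox s^{\gamma-1}$. If there is no cluster, then also $|x-x'|\lessapprox g(x,x')$ whenever $g(x,x')\le1/2$.*

*Proof.* Let $\nu_0$ be the nonatomic part of $\nu$. Fix a point $z$ that is not an atom, and let $\rho$ be the minimum of $1$ and its distance to the atoms. Put
$$V(s)=\nu_0(B(z,s)),\qquad q(s)=s+\int\min\Big\{1,\frac s{|z-z'|}\Big\}d\nu_0(z')=s\Big(1+\int_s^\infty\frac{V(u)}{u^2}du\Big).$$
For $|z'-z|\le s\le\rho/2$, (A.3) gives
$$X(z')-X(z)=r([z'-b]-[z-b])+O(q(s)),$$
where $b$ is the nearest atom. The first term is absent if there is no atom. So the preimage of $B(z,s)$ lies within $O(q(s))$ of a spherical cap of radius $O(s/\rho)$, and
$$V(s)\lesssim q(s)\big(s/\rho+q(s)\big)^{d-1}.$$

As $\nu_0$ has no atoms, $q(s)\to0$ uniformly in $z$. Thus $V(s)\le\varepsilon q(s)$ for $s\le c_\varepsilon\rho$. Since $(q/s)'=-V/s^2$, Grönwall's inequality gives $q(s)\lesssim q(\rho)(s/\rho)^{1-\varepsilon}$. Therefore
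$$V(s)\lesssim q(\rho)(s/\rho)^{d(1-\varepsilon)}.$$
Without clusters we have $\rho=1$, and both claims follow.

Otherwise put $a=\min_Ca_C$. By Lemma A.3, both $q(\rho)$ and the $\nu_0$-mass within distance $\rho$ of the atoms are $\lessapprox\rho^a$. We integrate $V(s)$ against $\nu_0$ over dyadic ranges of $\rho$. Up to a factor $s^{-O(\varepsilon)}$, the result is at most
$$s^{2a}+\sum_{\rho\ge2s}\rho^{2a}(s/\rho)^d\lesssim s^{2a}.\qquad∎$$

**Lemma A.5.** *Every feasible $\alpha$ satisfies*
$$\iint_{g>0}|\zeta|^2\lessapprox\Delta^{\frac{\gamma-1}\gamma},\qquad Z_C^2:=\int_C\Big(\int_{C^c}|\zeta|\Big)^2\lessapprox\Delta^{\frac{3a_C}{1+2a_C}}\quad\text{for each cluster }C.$$

*Proof.* By (3.1) and Lemma A.4, pairs of unclustered points contribute $O(\Delta/s+s^{\gamma-1-\varepsilon})$ to the first integral. Take $s=\Delta^{1/\gamma}$.

For a cluster $C$, put $a=a_C$, $s=\Delta^{1/(1+2a)}$ and $Y=\{0<\rho^\star\le s\}$. Lemma A.3 gives $\mu(Y)\lessapprox s^a$ and $\int_{\rho^\star>s}1/\rho^\star\lessapprox s^{a-1}$. For $x\in Y$ we have $\alpha^\star(x,\cdot)=\theta^\star(x)$ on $C$, so
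$$\frac12\int_C|\zeta(x,\cdot)|^2\le-\Big\langle\theta^\star(x),\int_C\zeta(x,\cdot)\Big\rangle\le\frac{|\beta(x)-\beta^\star(x)|}\lambda+\int_{C^c}|\zeta(x,\cdot)|.$$
Integrate over $Y$ and split the last integral at $\rho^\star(x')=2s$. Beyond this level, $g\ge\rho^\star(x')/2$. Cauchy–Schwarz and (3.1) give
$$\int_Y\int_C|\zeta|^2\lessapprox(s^a\Delta)^{1/2}+s^{2a}+(s^{2a-1}\Delta)^{1/2}\lesssim s^{2a}.$$
Also $\int_{\rho^\star>s}\int_C|\zeta|^2\lesssim\Delta/s=s^{2a}$. This completes the first claim. Splitting $C^c$ at $\rho^\star=s$ and using Cauchy–Schwarz again gives $Z_C^2\lessapprox s^as^{2a}+s^{a-1}\Delta\lesssim s^{3a}$. ∎

### A.6 The upper bound in Theorem 4.4 and its stability

The next lemma is the key step. It controls the boundary layer for every nearly stationary point.

**Lemma A.6.** *Fix a cluster $C$ and $a>a_C$ sufficiently close to $a_C$. For small $\delta>0$, put $w_0=\delta^{a/(1+a)}$. For every $\delta$-stationary $\alpha$ there is $b^\circ\in\mathbb R^d$ with*
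$$\int_{e\le2w_0}|\beta-b^\circ|^2\lesssim\delta^2/w_0.$$
*Moreover, $\rho^\star\lesssim e^{1/a}$ on $N\setminus C$.*

Together with Lemma A.3, this proves Theorem 4.4.

*Proof.* Let $S_0$ be the first set in property 1 of Definition 4.2, and let $b^\circ$ be the mean of $\beta$ on $S_0$. Write $\beta-b^\circ=\rho\theta$ with $\rho=|\beta-b^\circ|$, and put $\mathcal E(x)=\int|E(x,\cdot)|^2$. Lemma A.2 gives $\int_S\rho\le C_S\delta$ for every set $S$ of that sequence.

Since $\frac{a_C}{1+a_C}<\frac{3a_C}{2+4a_C}<\frac12$, the estimates (3.1), (A.1) and Lemma A.5 give
$$|b^\circ-b|+Z_C=o(w_0)\quad\text{as }\delta\to0.\tag{A.5}$$

**Step 1: force balance.** Fix $x$ with $\rho=\rho(x)>0$ and write $\theta=\theta(x)$. Since $x=\beta(x)+\lambda\int\alpha(x,\cdot)$ and $c=b-\lambda\int_{C^c}\theta^\star$,
$$e(x)\ge\langle\theta,x-c\rangle-r\ge\lambda\int J-|b^\circ-b|,\qquad J(x')=\begin{cases}\langle\theta,\alpha(x,x')\rangle-1,&x'\in C,\\ \langle\theta,\alpha(x,x')+\theta^\star(x')\rangle,&x'\notin C.\end{cases}\tag{A.6}$$
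On $C$, Lemma A.1 with $z'=0$ and $\xi'=\theta$ gives
$$J(x')\ge-4\min\{1,\rho'^2/\rho^2\}-4|E(x,x')|^2/\rho^2.\tag{A.7}$$
For $x'\notin C$ and $y\in S_0$, we have $J(x')=\langle\theta,\alpha(x,x')-\alpha(y,x')+\zeta(y,x')\rangle$. Lemma A.1 gives
$$J(x')\ge-4|E(x,x')|^2/\rho^2-4\big(\rho(y)+|E(y,x')|\big)/\rho-|\zeta(y,x')|.$$
Averaging over $y\in S_0$ bounds the negative part of $J$:
$$\int_{C^c}J_-\lesssim\mathcal E(x)/\rho^2+\delta/\rho+Z_C.\tag{A.8}$$
By (A.7), also $\int_CJ_-\lesssim\mu(C\setminus S)+C_S\delta/\rho+\mathcal E(x)/\rho^2$, and $\mu(C\setminus S)$ can be made arbitrarily small. Consequently,
$$\text{if }\ \delta,\ \delta/\rho,\ \mathcal E(x)/\rho^2\to0,\quad\text{then}\quad\langle\theta,x-c\rangle\ge r-o(1).\tag{A.9}$$
If in addition $e(x)\to0$, this forces $\theta=\omega+o(1)$.

**Step 2: a barrier.** Let $K_a\varphi=\Lambda\varphi$ with $\varphi>0$ and $\Lambda>1$. Put $w(s)=s^a+\delta/s$, so that $w(s)\ge w_0$. For a small constant $\kappa>0$ chosen below, define $\bar\rho(x)>0$ and $\chi(x)\ge0$ by
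$$e=\varphi(\omega)\bar\rho^{\,a}-v(\omega)\delta/\bar\rho,\qquad\chi^{2+a}+\delta\chi=\kappa\mathcal E.$$
Markov's inequality gives $\mu(\chi>s)\le\kappa\delta/s$, and hence
$$\int\min\{1,\chi^2/s^2\}\le2\kappa w(s).\tag{A.10}$$

Let $A$ be the essential supremum of $\rho/\max\{\bar\rho,\chi\}$ on $N$. It is finite because $\rho\lesssim1$ and $\bar\rho\gtrsim\delta$ there. We claim that $A$ is bounded uniformly in $\alpha$ and small $\delta$.

Suppose instead that $A\to\infty$ along a sequence with $\delta\to0$. Choose $x\in N$ at which the ratio is $(1-o(1))A$, and put $s=\rho(x)/A$ and $w=w(s)$. Then $s\to0$ and $\max\{\bar\rho(x),\chi(x)\}\le(1+o(1))s$. Therefore
$$e(x)\le\varphi(\omega)s^a-v(\omega)\delta/s+o(w),\qquad\mathcal E(x)/\rho^2+\delta/\rho=o(w).\tag{A.11}$$
Since $s\gtrsim\delta$, the quantity $w$ is bounded. So (A.9) gives $e(x)\ge-o(1)$, which by (A.11) forces $\delta/s\to0$. Thus $w\to0$, $e(x)\to0$ and $\theta=\omega+o(1)$.

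**Step 3: contradiction.** We bound $\int J$ from below, using $\rho'/\rho\le\max\{\bar\rho',\chi'\}/s$ on $N$. Fix a large $M$. The constants in $O(\cdot)$ below do not depend on $M$ or $\kappa$.

- The region $e'>Mw$ contributes at least $-o(w)$, by (A.8), (A.5) and (A.11).
- In the region $e'<-Mw$ we have $\bar\rho'\lesssim\delta/|e'|$. By (A.7) and (A.10), it contributes at least $-O(M^{-1}+\kappa)w-o(w)$.

It remains to treat the shell $|e'|\le Mw$. Discard the points with $|\omega'-\omega|<M^{-2}$, which have mass $O(w/M)$. By Markov's inequality and (A.11), after discarding a further mass $o(w)$ we have $|E(x,x')|=o(\rho)$ and $\mathcal E(x')=o(\rho^2)$ uniformly.

At a remaining point, (A.9) gives $\theta'=\omega'+o(1)$ whenever $\rho'/\rho$ is bounded below. When $\rho'/\rho$ is small, the direction $\theta'$ affects $\alpha(x,x')$ only by $O(\rho'/\rho)$. Also $\theta^\star(x')=\omega'+o(1)$ if $x'\notin C$. Hence, uniformly on the remaining points,
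$$J(x')=G(\rho'/\rho)-G(0)\mathbf 1_{e'\le0}+o(1),\qquad G=G(\cdot\,;\omega,\omega').$$
By (A.2), $G(\rho'/\rho)\ge G(\bar\rho'/s)-2\min\{1,\chi'^2/s^2\}$, and (A.10) controls the last term.

We now extend the integral in $e'$ to the whole line. The added lower tail is nonpositive, and the added upper tail is $O(M^{1-1/a}w)$ by (A.2). Fubini's theorem and the definition of $\bar\rho$ give
$$\int_{\mathbb R}\big(G(\bar\rho'/s)-G(0)\mathbf 1_{e'\le0}\big)de'=\int_0^\infty|G'(u)|\Big(\varphi(\omega')(us)^a-\frac{v(\omega')\delta}{us}\Big)du=k_a\varphi(\omega')s^a-k_{-1}v(\omega')\frac\delta s.$$
Integrate in $\omega'$, and use $k_{-1}=k_0$ and $K_0v=v-m$. Then (A.6) yields
$$e(x)\ge\Lambda\varphi(\omega)s^a-(v(\omega)-m)\delta/s-O\big(M^{-1}+M^{1-1/a}+\kappa\big)w-o(w).$$
Since $\Lambda>1$ and $m>0$, this contradicts (A.11) when $M$ is large and $\kappa$ is small.

**Step 4: conclusion.** We have shown that $\rho\lesssim\bar\rho+\chi$ on $N$. On $\{e\le2w_0\}$ we have $\bar\rho\lesssim\delta/(w_0+|e|)$ and $\chi^2\le\kappa\mathcal E/w_0$. Integration gives the first claim. For the second, take $\alpha=\alpha^\star$ and $E=0$, and let $\delta\to0$. ∎

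### A.7 Proof of Theorem 4.5

**Proposition A.7.** *Every $\delta$-stationary $\alpha$ satisfies $\Delta\lessapprox\delta^{2\gamma/(\gamma+1)}$.*

*Proof.* Since $\Delta$ is bounded, we may assume that $\delta$ is small. We split the integral in (A.1). On $\{g>0\}$, we use $-\langle\zeta,D\beta\rangle\le|\zeta||E|$. Up to a null set, the remaining pairs lie in the sets $C\times C$. There, antisymmetry gives
$$-\frac\lambda2\iint_{C\times C}\langle\zeta,D\beta\rangle=\int_C\Big\langle\beta-b^\circ,\ \beta-\beta^\star+\lambda\int_{C^c}\zeta\Big\rangle\lesssim\|\beta-b^\circ\|_{L^2(C)}\big(\sqrt\Delta+Z_C\big).$$
By Lemmas A.5 and A.6, up to arbitrarily small losses in the exponents,
$$\Delta\lesssim\delta\,\Delta^{\frac{\gamma-1}{2\gamma}}+\sum_C\delta^{\frac{2+a_C}{2+2a_C}}\Delta^{\frac{3a_C}{2+4a_C}}.$$
If the first term dominates, then $\Delta\lessapprox\delta^{2\gamma/(\gamma+1)}$. If the term of $C$ dominates, then $\Delta\lessapprox\delta^{(1+2a_C)/(1+a_C)}$, and this exponent is at least $2\gamma/(\gamma+1)$. ∎

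**Lemma A.8.** *Uniformly over feasible $\alpha_0$, the iteration of Algorithm 1 satisfies $\Delta_t\lessapprox(1/t)^\gamma$ and $\|R(\alpha_t)\|\lessapprox(1/t)^{(\gamma+1)/2}$. The norms $\|R(\alpha_t)\|$ are nonincreasing, and $\alpha_{t+1}$ is $O(\|R(\alpha_t)\|)$-stationary.*

*Proof.* The operator $\alpha\mapsto D\int\alpha$ is an orthogonal projection, so the iteration map is nonexpansive. This gives the monotonicity. The optimality condition for $\mathcal P$ gives stationarity with $E=D(\beta_t-\beta_{t+1})-R(\alpha_t)/\eta$.

The descent lemma and Proposition A.7 show that, for every $0<\gamma'<\gamma$,
$$\Delta_t-\Delta_{t+1}\ge\frac\lambda{4\eta}\|R(\alpha_t)\|^2\gtrsim\Delta_{t+1}^{1+1/\gamma'}.$$
So the gap spends $O(1+s^{-1/\gamma'})$ steps in $[s,2s]$, and $\Delta_t\lesssim t^{-\gamma'}$. Finally, $t\|R(\alpha_t)\|^2\lesssim\Delta_{\lfloor t/2\rfloor}$ by monotonicity. ∎

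We now prove the theorem. Start the iteration at $\alpha$. Since $\gamma>1$, the steps are summable and the limit is optimal. For every integer $T\ge1$,
$$\operatorname{dist}(\alpha,\Omega^\star)\le\sum_t\|R(\alpha_t)\|\lesssim\min\big\{T\|R(\alpha)\|,\sqrt{T\Delta(\alpha)}\big\}+T^{(1-\gamma)/2+\varepsilon}.$$
Optimizing over $T$ gives the GEB, and also
$$\operatorname{dist}(\alpha,\Omega^\star)^2\lessapprox\Delta(\alpha)^{1-1/\gamma}.\tag{A.12}$$

Suppose the GEB held with some $p>\frac{\gamma-1}{\gamma+1}$. We may assume $p<1$. Applying (A.1) with the nearest optimal point gives $\Delta_{t+1}\lesssim\|R(\alpha_t)\|^{1+p}$. The proof of Lemma A.8 then gives $\Delta_t\lesssim t^{-(1+p)/(1-p)}$. This contradicts the lower bound in Appendix B.1, whose proof does not use Theorem 4.5. ∎

## B Postponed Proofs in Section 5

### B.1 Proof of Theorem 5.1

The upper bound is Lemma A.8. For the lower bound, we show that the cumulative centroid map $W_T=\sum_{t<T}\beta_t$ is monotone and controls the dual variable. With $\alpha_0=0$, all iterates are continuous functions.

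**Lemma B.1.** *Let $V_T=\langle x-x',W_T(x)-W_T(x')\rangle$. For all $x,x'$,*
$$V_T\ge0,\qquad\langle x-x',\alpha_T(x,x')\rangle\le\eta V_T,\qquad|\alpha_T(x,x')|\le2\eta T|x-x'|.$$

*Proof.* Put $z_t=\alpha_t(x,\cdot)-\alpha_t(x',\cdot)$ and $u_t=D\beta_t(x,x')$, so that $\lambda\int z_t=x-x'-u_t$. Since $\mathcal P$ is nonexpansive and $\eta\lambda\le1$,
$$\|z_{t+1}\|^2\le\|z_t+\eta u_t\|^2\le\|z_t\|^2+\frac\eta\lambda\big(2\langle x-x',u_t\rangle-|u_t|^2\big).$$
Summing gives $\sum_{t<T}|u_t|^2\le2V_T$, which proves the first claim. By Cauchy–Schwarz it also gives $\sum_{t<T}|u_t|\le2T|x-x'|$, which proves the third. The second follows by induction, because $\mathcal P$ multiplies its argument by a number in $(0,1]$ and $V_{t+1}\ge0$. ∎

**No cluster.** Consider the pairs in the unit ball with $(8\eta T)^{-1}\le|x-x'|\le(4\eta T)^{-1}$. They have measure $\gtrsim T^{-d}$. They satisfy $|\alpha_T|\le1/2$ by Lemma B.1, and $g\gtrsim T^{-1-\varepsilon}$ by Lemma A.4. Since $|\alpha^\star|=1$ on these pairs, (3.1) gives $\Delta_T\gtrsim T^{-d-1-\varepsilon}$.

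**At least one cluster.** Choose $C$ with the smallest $a=a_C$. Fix a small $\varepsilon>0$ and let $T$ be large.

*Step 1: the radial part of $W_T$ is small.* By Lemma A.8, $\alpha_t$ is $\delta_t$-stationary with $\delta_t=C_\varepsilon(t+1)^{-1-a+\varepsilon}$. Apply Lemma A.6 with an exponent $\tilde a\in(a,a+\varepsilon)$, and put $w_t=\delta_t^{\tilde a/(1+\tilde a)}$.

Let $L_t(e)$ be the uniform average over $\omega\in\mathbb S$ of $\langle\omega,W_t(c+(r+e)\omega)\rangle$. It is nondecreasing in $e$ by Lemma B.1. As $w_t$ decreases, for each $u\in[1,2]$ we have
$$L_T(w_T)\le\sum_{t<T}\big(L_{t+1}(uw_t)-L_t(uw_t)\big).$$
The $t$-th summand is a spherical average of $\langle\omega,\beta_t-b_t^\circ\rangle$, since a constant vector averages to zero. Average over $u$, and use Cauchy–Schwarz and Lemma A.6 for all large $t$. This gives
$$L_T(w_T)\lesssim1+\sum_{t<T}\delta_t/w_t\lesssim T^{2\varepsilon}.\tag{B.1}$$

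*Step 2: the dual variable is small along many chords.* Put $\ell=T^{-3\varepsilon}$, so that $w_T=T^{-a+O(\varepsilon)}=o(\ell^2)$. Consider the lines whose distance from $c$ lies in $[r-2\ell^2,r-\ell^2]$. Each meets the sphere $\{e=w_T\}$ in two points $y,y'$ with $|y-y'|\asymp\ell$.

The average of $\langle y-y',W_T(y)-W_T(y')\rangle$ over rotations about $c$ equals
$$\frac{|y-y'|^2}{r+w_T}L_T(w_T).$$
The averaged quantity is nonnegative. Put $\xi=[y-y']$. By (B.1) and Markov's inequality, at least half of the lines satisfy $\langle\xi,W_T(y)-W_T(y')\rangle\lesssim T^{-\varepsilon}$. Call these lines *good*. Monotonicity of $W_T$ and Lemma B.1 give
$$\langle\xi,\alpha_T(x,x')\rangle\le O(T^{-\varepsilon})\tag{B.2}$$
whenever $y',x',x,y$ lie in this order on a good line.

*Step 3: the optimal dual variable is not small.* By Lemma A.3, we can choose $s=T^{-1-O(\varepsilon)}\le1/T$ such that
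$$|x-c-r\theta^\star(x)|\le w_T/2\quad\text{whenever }0<\rho^\star(x)\le2s.$$
In particular, $\rho^\star>2s$ at $y$ and $y'$. Each of the two parts of the chord outside $C$ therefore contains a segment along which $\rho^\star$ runs from $s$ to $(1+\ell)s$ while staying between these values.

Take $x$ and $x'$ on the two segments. Then $\langle\xi,x-c\rangle\gtrsim\ell$ and $\langle\xi,c-x'\rangle\gtrsim\ell$, so $\langle\xi,D\beta^\star(x,x')\rangle\gtrsim s\ell$. The radii $\rho^\star$ differ by at most $s\ell$ and the directions $\theta^\star$ by $O(\ell)$, so $g(x,x')\lesssim s\ell$. Hence $\langle\xi,\alpha^\star(x,x')\rangle\gtrsim1$. On good lines, (B.2) now gives
$$g(x,x')\asymp s\ell,\qquad|\alpha_T(x,x')-\alpha^\star(x,x')|\gtrsim1.\tag{B.3}$$

*Step 4: counting these pairs.* We first bound the length of the segments. By Theorem 4.4, there is $e_0=T^{-a-O(\varepsilon)}$ such that $T^{-1-O(\varepsilon)}\le\rho^\star\le s$ on the shell $\{e_0\le e\le2e_0\}$. On this shell, $\theta^\star=\omega+o(1)$.

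Since $d\ge2$, every line lies in a half-space $\{z:\langle z-b,\omega_0\rangle\le0\}$ with $\omega_0\in\mathbb S$. The points of the shell with $\langle\theta^\star,\omega_0\rangle\ge1/2$ have mass $\gtrsim e_0$. Their centroids $z''$ lie in $B(b,s)$, at distance at least $T^{-1-O(\varepsilon)}$ from the line. Along the line, the second derivative of $z\mapsto|z-z''|$ is $\operatorname{dist}(z'',\text{line})^2/|z-z''|^3$. Within $B(b,2s)$, this is at least $T^{1-O(\varepsilon)}$.

All other contributions to (A.3) are monotone. Therefore
$$|X(z)-X(z')|\ge T^{1-a-O(\varepsilon)}|z-z'|\quad\text{for }z,z'\in B(b,2s)\setminus\{b\}.$$
So each segment of Step 3 has length at least $T^{1-a-O(\varepsilon)}s\ell\ge T^{-a-O(\varepsilon)}$.

By the Blaschke–Petkantschin formula (Schneider and Weil, 2008), Lebesgue measure on pairs is a constant times $|x-x'|^{d-1}\,du\,du'\,d\mathcal L$. Here $d\mathcal L$ is the invariant measure on lines, and $u,u'$ are arc-length coordinates. The good lines have measure $\gtrsim\ell^2$, and $|x-x'|\asymp\ell$ for our pairs. Thus the pairs satisfying (B.3) have measure at least $T^{-2a-O(\varepsilon)}$. By (3.1),
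$$\Delta_T\ge T^{-1-2a-O(\varepsilon)}.$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### B.2 Proof of Corollary 5.2

Let $\hat\alpha_t$ be the restriction of the population iterate to the sample. Replacing $\mu$ by $\mu_n$ in $\int\alpha_t(y_i,\cdot)$ causes a mean squared error $O(1/n)$. So one sample iteration maps $\hat\alpha_t$ to within expected distance $O(n^{-1/2})$ of $\hat\alpha_{t+1}$, in $L^2(\mu_n\otimes\mu_n)$. By nonexpansiveness,
$$\mathbb E\max_{t\le T}\|\alpha_t^{(n)}-\hat\alpha_t\|\lesssim T/\sqrt n.$$

Let $\tilde F=F-\frac12\int|x|^2$, and let $\tilde F_n$ and $\Phi_n$ be the sample objectives. On the feasible set, $\tilde F_n$ has a Lipschitz constant that is bounded in probability. The finite second moment gives $\mathbb E|\tilde F_n(\hat\alpha)-\tilde F(\alpha)|\lesssim n^{-1/2}$, uniformly over deterministic feasible $\alpha$. Likewise $\mathbb E|\Phi_n(\beta^\star)-\Phi(\beta^\star)|\lesssim n^{-1/2}$.

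By duality,
$$-\Phi_n(\beta^\star)\le\min\tilde F_n\le\tilde F_n(\hat\alpha^\star),\qquad-\Phi(\beta^\star)=\tilde F(\alpha^\star).$$
Hence $\max_{t\le T}|\Delta_t^{(n)}-\Delta_t|=O(T/\sqrt n)$ in probability. For $T=\lfloor n^q\rfloor$, this is $o(\Delta_T)$ by Theorem 5.1. Since $\Delta_t\ge\Delta_T$ for $t\le T$, the corollary follows. ∎

### B.3 Proof of Theorem 5.3

After $k$ steps from $\alpha$, FISTA has gap $O(\operatorname{dist}(\alpha,\Omega^\star)^2/k^2)$ (Beck and Teboulle, 2009); the proof applies in any Hilbert space. Let $\Gamma_j$ be the gap after stage $j$, and fix $1<\gamma'<\gamma$. By (A.12),
$$\Gamma_j\lesssim4^{-j}\,\Gamma_{j-1}^{1-1/\gamma'}.$$
So $u_j=4^{j\gamma'}\Gamma_j$ satisfies $u_j\lesssim u_{j-1}^{1-1/\gamma'}$ and is therefore bounded. The first $j$ stages take $t\asymp2^j$ steps, which gives $\Gamma_j\lesssim t^{-2\gamma'}$. ∎
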